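\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Cx}{\mathfrak{C}}
\newcommand{\Lg}{\mathsf{L}}
\newcommand{\sg}{\varsigma}
\newcommand{\ninf}[1]{\|#1\|_\infty}
\newcommand{\nsig}[1]{\|#1\|_\sigma}
\newcommand{\arr}[1]{\langle #1\rangle}

\title{Stochastic approximation with filtered sandwiches:\\
Matching $\ell_\infty$-bounds for $Q$-learning on every instance}
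\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wainwright's sandwich theorem confines the error of a monotone stochastic
approximation scheme to an order interval of scalar width around a fixed
autoregression of the noise. For convex piecewise-affine operators, we replace
the autoregression by an arbitrary linear filter, and the scalar width by a
vector that solves a Bellman equation. We then prove a converse: whenever the
algorithm is accurate, some filter certifies that it is, up to logarithmic
factors in the stepsize. The resulting bound is the value of a deterministic
convex program. It determines the iteration complexity of synchronous
$Q$-learning on every finite discounted Markov decision process, up to
logarithmic factors and the lower-order terms already present in Wainwright's
bounds. Neither a unique optimal policy nor an action gap is required. The known
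fourth-order worst-case dependence on the horizon is a special case.
\end{abstract}

\section{Introduction}

Stochastic approximation solves a fixed point equation by repeatedly moving
toward a noisy evaluation of the operator. Its classical
theory~\cite{KY03} describes a fixed problem in the limit of many iterations.
Its non-asymptotic theory supplies upper bounds, whose sharpness is usually
judged on the hardest member of a class. Neither says how many iterations a
given problem needs in order to reach a given accuracy. That question is
especially delicate when the operator involves a maximum, which converts
fluctuations into bias.

Wainwright~\cite{Wai19} showed that, for operators that are monotone and
quasi-contractive with respect to a cone, the error is sandwiched around a simple
autoregression of the noise. For $Q$-learning~\cite{WD92} with discount
$\gamma$, horizon $H=1/(1-\gamma)$ and noise standard deviations $\sigma$, this
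gives an iteration complexity with leading term
$H^3\ninf{\sigma}^2/\epsilon^2$. The bound depends on the instance, but it can be
loose by powers of $H$, as that paper points out. Li et al.~\cite{Li24} later
proved that the worst-case complexity is $H^4/\epsilon^2$ up to logarithms. Their
lower bound concerns one particular hard instance.

In this paper we strengthen the sandwich until it is tight on each instance. Our
main result (Theorem~\ref{thm:main}) has two parts. The first gives a sandwich
relation for every linear filter of the noise. The second extracts a good filter
from any accurate run of the algorithm. Minimizing over filters defines a
deterministic quantity $\Cx(\epsilon)$ that does not involve the stepsizes. Up to
logarithms and lower-order terms, accuracy $\epsilon$ is attained when the
stepsize falls below $\epsilon^2/\Cx(\epsilon)^2$, and not before.

For $Q$-learning, it follows that the iteration complexity of a given Markov
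decision process (MDP) is, in the same sense,
\[
 \frac{H\,\Cx(\epsilon)^2}{\epsilon^2}\quad\text{for rescaled linear stepsizes,}
 \qquad
 \Big(\frac{\Cx(\epsilon)^2}{\epsilon^2}\Big)^{1/\omega}
 \quad\text{for stepsizes }k^{-\omega}.
\]
The zero filter already recovers the rates of~\cite{Wai19} and~\cite{Li24}. Other
filters reveal behavior that these rates miss. For example, when the noise
arrives $m$ steps after a decision, the complexity can be
$(H^2+H^4m^{-5/2})/\epsilon^2$, while both earlier bounds give $H^4/\epsilon^2$.

Section~\ref{sec:general} introduces filters and states the main theorem.
Section~\ref{sec:Q} applies it to $Q$-learning, compares it with past work, and
computes $\Cx(\epsilon)$ for a family of examples. Section~\ref{sec:disc}
discusses what remains open. The longer proofs are in the appendices.

\section{A general two-sided result}\label{sec:general}

We first describe the algorithms and operators under study, then define the
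complexity of an instance, and finally state the sandwich and its converse.
The symbols $\lesssim$ and $\asymp$ hide universal constants, and $C$ is a
universal constant that may change from line to line. Products, maxima and
scalar functions of vectors act entrywise.

\subsection{Background and problem set-up}\label{sec:setup}

Given operators $\cH_k$, stepsizes $\lambda_k\in(0,1]$ and a deterministic point
$\theta_1$, consider the iteration
\begin{equation}\label{eq:SA}
 \theta_{k+1}=(1-\lambda_k)\theta_k+\lambda_k\cH_k(\theta_k).
\end{equation}
Additive noise is regarded as part of $\cH_k$. For a target $\theta^*$, put
$W_k=\cH_k(\theta^*)-\theta^*$ and
$\cG_k(\Delta)=\cH_k(\theta^*+\Delta)-\cH_k(\theta^*)$. The error
$\Delta_k=\theta_k-\theta^*$ obeys
\begin{equation}\label{eq:err}
 \Delta_{k+1}=(1-\lambda_k)\Delta_k+\lambda_k\{\cG_k(\Delta_k)+W_k\}.
\end{equation}
Our starting point is an elementary observation, valid for the order $\preceq$
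of any convex cone: the center of a sandwich can be steered.

\begin{proposition}[Comparison with feedback]\label{prop:comp}
Let each $\cH_k$ be monotone. For an arbitrary sequence $\{\Psi_k\}$, set $Z_1=0$
and $Z_{k+1}=(1-\lambda_k)Z_k+\lambda_k(W_k+\Psi_k)$. If $U_1\succeq\Delta_1$ and
\[
 U_{k+1}\succeq(1-\lambda_k)U_k+\lambda_k\{\cG_k(Z_k+U_k)-\Psi_k\},
\]
then $\Delta_k\preceq Z_k+U_k$ for all $k$. The same holds with every inequality
reversed.
\end{proposition}

\begin{proof}
The right side of~\eqref{eq:err} is monotone in $\Delta_k$. Substitute
$Z_k+U_k$ for $\Delta_k$ and use induction.
\end{proof}

Theorem~1 of~\cite{Wai19} is the case $\Psi_k=0$, $U_k=\pm y_k\e$. There $\e$ is an
interior point of the cone, the operators satisfy
$\|\cG_k(\Delta)\|_\e\le\gamma_k\|\Delta\|_\e$ in the associated gauge norm,
$y_1=\|\Delta_1\|_\e$, and
$y_{k+1}=(1-(1-\gamma_k)\lambda_k)y_k+\gamma_k\lambda_k\|Z_k\|_\e$. At the other
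extreme, $\Psi_k=\cG_k(\Delta_k)$ gives an exact but tautological bound. We will
show that little is lost by taking the feedback \emph{linear} in the noise and
the width \emph{deterministic}.

We do so for the following operators on $\R^D$, ordered entrywise, with $\e$ the
all-ones vector. Let $\cX$ be a finite set, and let $\cZ$ be a finite set of pairs
$z=(x,u)$ in which every $x\in\cX$ appears. Define
$(\cM b)(x)=\max_u b(x,u)$ and $(Jv)(x,u)=v(x)$. We assume that
\begin{equation}\label{eq:model}
 \cH_k(\theta)=\widehat r_k+\gamma\widehat P_k\,\cM(A\theta+q).
\end{equation}
Here $\gamma\in(0,1)$, $q\in\R^{\cZ}$, and $A\in\R^{\cZ\times D}$ is nonnegative
with row sums at most one. The pairs $(\widehat r_k,\widehat P_k)$ are i.i.d., the
vector $\widehat r_k$ is bounded, and $\widehat P_k\in\R^{D\times\cX}$ is a
stochastic matrix with mean $P$. The $D$ rows of $(\widehat r_k,\widehat P_k)$ are
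independent. The target $\theta^*$ is the fixed point of the $\gamma$-contraction
$\E\cH_k$.

\begin{example}[Additive noise]
Consider a monotone $\gamma$-contraction in $\ell_\infty$ whose coordinates are
maxima of finitely many affine functions. Every piece that is active on an open
set has a nonnegative gradient of $\ell_1$-norm at most $\gamma$. Hence such a
map, observed with bounded i.i.d.\ noise having independent coordinates, has the
form~\eqref{eq:model} with $\widehat P_k=I$.
\end{example}

Let $H=1/(1-\gamma)$ and $\sigma_j^2=\operatorname{var}(W_k(j))$, and let $B>0$ be
any almost sure bound on $\ninf{W_k}$. Define $v^*=\cM(A\theta^*+q)$ and the
\emph{gap vector}
\[
 g=Jv^*-(A\theta^*+q)\succeq0.
\]
Every $x$ has some $u$ with $g(x,u)=0$. A \emph{policy} $\pi$ selects one pair
$(x,\pi(x))$ for each $x$. For $b\in\R^{\cZ}$, its discounted sum
$V^\pi[b]\in\R^{\cX}$ is the unique solution $w$ of
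$w(x)=(b+\gamma APw)(x,\pi(x))$. This map is linear and monotone in $b$, and
\begin{equation}\label{eq:tele}
 V^\pi[\e]\preceq H\e,\qquad V^\pi[(J-\gamma AP)w]=w\quad\text{for all }w.
\end{equation}

\subsection{Filters and the complexity of an instance}

A \emph{filter} is a square-integrable function
$K:[0,\infty)\to[0,1]^{\cX\times D}$. Its \emph{response} is the matrix function
$F(t)\in[0,1]^{D\times D}$ that solves
\begin{equation}\label{eq:ode}
 \dot F=-F+\gamma PK,\qquad F(0)=I.
\end{equation}
One may think of $K_{xj}(t)$ as a linear guess for how the maximum indexed by $x$
reacts, after time $t$, to a unit of noise in coordinate $j$. Then $F$ is the
induced reaction of the iterate. For a row-valued function $a(t)\in\R^D$, write
$\nsig{a}^2=\int_0^\infty\sum_j\sigma_j^2a_j(t)^2\,dt$. With subscripts denoting
rows, define the \emph{fluctuation} and the \emph{mismatch} of the filter by
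\[
 f_K=\max\Big\{\max_i\nsig{F_i},\ \max_x\nsig{K_x}\Big\},\qquad
 d_K(z)=\nsig{(AF-JK)_z}.
\]
The cost of the filter, and the complexity of the instance at accuracy
$\epsilon>0$, are
\begin{equation}\label{eq:cost}
 \Cx_K(\epsilon)=f_K+\max_{\pi,x}\frac{V^\pi[d_K](x)}{1+V^\pi[g](x)/\epsilon},
 \qquad \Cx(\epsilon)=\inf_K\Cx_K(\epsilon).
\end{equation}
Thus mismatch accumulates along each policy, and policies that are more than
$\epsilon$ from optimal count for less. The function $\Cx(\epsilon)$ is
nondecreasing, and $\Cx(\epsilon)/\epsilon$ is nonincreasing.

\begin{example}[The zero filter]\label{ex:zero}
For $K=0$ we have $F(t)=e^{-t}I$. Then $f_K$ and all entries of $d_K$ are at most
$\ninf\sigma$, so that $\Cx(\epsilon)\le2H\ninf\sigma\le2HB$.
\end{example}

The cost is convex in $K$. It also has a finite description, which we prove in
Appendix~\ref{app:finite}.

\begin{lemma}\label{lem:socp}
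Up to a factor of $21$, the complexity $\Cx(\epsilon)$ equals the value of a
second-order cone program with $O(|\cX|DH^2)$ variables.
\end{lemma}

\subsection{A sandwich result and its converse}

We call $\{k_0,\dots,k_0+n\}$ an \emph{epoch of size $\lambda$} if
\[
 n=\lceil H/\lambda\rceil\quad\text{and}\quad
 \lambda=\lambda_{k_0}\ge\lambda_{k_0+1}\ge\dots\ge\lambda_{k_0+n}\ge\lambda/4.
\]
Given a filter and an index $k$ in the epoch, define
\[
 Z_k=\sum_{\ell=k_0}^{k-1}\lambda_\ell\,
 F\Big(\sum_{i=\ell+1}^{k-1}\log\frac1{1-\lambda_i}\Big)W_\ell,
 \qquad
 b_k=\ninf{\Delta_{k_0}}\prod_{i=k_0}^{k-1}\Big(1-\frac{\lambda_i}H\Big).
\]
For the zero filter, $Z_k$ is the autoregression of~\cite{Wai19}, started at
$k_0$. Induction on~\eqref{eq:err} gives the crude almost sure bound
\begin{equation}\label{eq:crude}
 \ninf{\Delta_k}\le b_k+HB,
\end{equation}
which holds for all $k\ge k_0$ and all stepsizes.

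\begin{theorem}\label{thm:main}
There are universal constants $c_0,c_1,c_2>0$ for which the following holds in
the model~\eqref{eq:model}. Consider an epoch of size $\lambda$, an accuracy
$\epsilon\in(0,B]$ and a level $\delta\in(0,1]$. Set
$L=\log\frac{D+|\cZ|}{\lambda\delta}$ and $\beta=c_1\sqrt{\lambda L}$, and assume
that
\begin{equation}\label{eq:small}
 \lambda HBL\le c_0\epsilon .
\end{equation}
\begin{enumerate}
\item[(a)] \emph{(Sandwich.)} Let $K$ be any filter with
$\beta\,\Cx_K(\epsilon)\le\epsilon/4$, and define
\[
 U_K=\gamma P\max_\pi V^\pi[\beta d_K-g/2],\qquad
 \rho=c_2\lambda HBL+\beta f_K\,\epsilon/B .
\]
With probability at least $1-\delta$, every $k$ in the epoch satisfies
\begin{equation}\label{eq:sandwich}
 Z_k-U_K-(b_k+\rho)\e\ \preceq\ \theta_k-\theta^*\ \preceq\ Z_k+U_K+(b_k+\rho)\e
\end{equation}
and $\ninf{Z_k}+\ninf{U_K}+\rho\le\epsilon$.
\item[(b)] \emph{(Converse.)} If $\E\ninf{\theta_k-\theta^*}\le\epsilon$ for every
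$k$ in the epoch, then there is a filter $K$ with
$\sqrt{\lambda/L}\;\Cx_K(\epsilon)\le c_2\epsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The idea behind part~(b) is as follows.
We take the filter to be the regression of the algorithm on its own noise. The
amount by which a maximum exceeds one of its arguments is a nonnegative random
variable. Its linear part is therefore bounded by its \emph{mean}, up to a
logarithm. Along any policy these means telescope to the bias of the algorithm
plus the suboptimality of the policy. Hence a small bias forces a small
accumulated mismatch.

To state the consequence for a whole run, put
\begin{equation}\label{eq:N}
 N=\frac{\Cx(\epsilon)^2}{\epsilon^2},\qquad N_0=\frac{HB}{\epsilon},\qquad
 \Lg=\log\frac{e\,(D+|\cZ|)(\ninf{\Delta_1}+HB)}{\epsilon}.
\end{equation}

\begin{corollary}[Critical stepsize]\label{cor:crit}
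There is a universal constant $c_3\ge1$ with the following property. Let
$\epsilon\in(0,B]$, and suppose that every index $k\ge k_1$ begins an epoch.
\begin{enumerate}
\item[(a)] If $1/\lambda_{k_1}\ge c_3\Lg(N+N_0)$, then
$\E\ninf{\Delta_k}\le\epsilon$ for all $k$ with
$\sum_{i=k_1}^{k-1}\lambda_i\ge H\Lg$.
\item[(b)] If $c_3\Lg N_0\le1/\lambda_{k_1}\le N/(c_3\Lg)$, then
$\E\ninf{\Delta_k}>\epsilon$ for some $k$ in the epoch that begins at $k_1$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $1\le N_0\le e^{\Lg}$, and $N\le4N_0^2$ by Example~\ref{ex:zero}.

For (a), take $\epsilon'=\epsilon/24$, $\delta=\epsilon'/(HB)$, and a filter with
$\Cx_K(\epsilon')\le2\Cx(\epsilon)+\epsilon$. At $1/\lambda=c_3\Lg(N+N_0)$ we have
$L\le C\Lg+\log c_3$. Since $\lambda L$ increases with $\lambda$, every epoch from
$k_1$ onward satisfies $\lambda L(N+N_0)\le(C+\log c_3)/c_3$. For large $c_3$,
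Theorem~\ref{thm:main}(a) therefore applies at accuracy $\epsilon'$.
Using~\eqref{eq:crude} on the exceptional event gives
$\E\ninf{\Delta_k}\le\E b_k+2\epsilon'$. A full epoch contracts $b_k$ by a factor of
$e^{-1/4}$ or better. Chaining consecutive epochs yields
\[
 \E\ninf{\Delta_k}\le(\ninf{\Delta_1}+HB)e^{-\Lg}
 +2\epsilon'\Big(1+\sum_{i\ge0}e^{-i/4}\Big)\le\epsilon .
\]

For (b), take $\delta=1$. As $1/\lambda\le4N_0^2$, we have $L\le C\Lg$, so
that~\eqref{eq:small} holds for large $c_3$. If the claim failed,
Theorem~\ref{thm:main}(b) would give $\lambda N\le C\Lg$. For large $c_3$, this
contradicts $\lambda N\ge c_3\Lg$.
\end{proof}

\section{Applications to $Q$-learning}\label{sec:Q}

\subsection{Background and set-up}

Consider an MDP with states $\cX$, state-action pairs $\cZ$, transition matrix
$P$, and rewards $r$ with $\ninf r\le r_{\max}$. Action sets may depend on the
state. In each round, synchronous $Q$-learning samples a successor of every pair
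independently. Let $\widehat P_k$ be the zero-one matrix that records these
samples. The algorithm is~\eqref{eq:SA} with
$\cH_k(\theta)=r+\gamma\widehat P_k\cM\theta$.

This is the model~\eqref{eq:model} with $D=|\cZ|$, $A=I$ and $q=0$. The target
$\theta^*$ is the optimal $Q$-function, and $V^\pi[g]=v^*-V^\pi[r]$ is the
suboptimality of $\pi$. We take
$B=\|\theta^*\|_{\mathrm{span}}=\max\theta^*-\min\theta^*$, assumed positive. The
\emph{iteration complexity} of the MDP is
\[
 T(\epsilon)=\min\{T:\ \E\ninf{\theta_k-\theta^*}\le\epsilon
 \text{ for all }k\ge T\}.
\]

\subsection{Matching guarantees for $Q$-learning}

The results of this subsection are proved in Appendix~\ref{app:Q}. Recall $N$,
$N_0$ and $\Lg$ from~\eqref{eq:N}.

\begin{corollary}[Iteration complexity of every MDP]\label{cor:Q}
There is a universal constant $c$ such that the following holds for every finite
MDP, every initialization and every $\epsilon\in(0,B]$.
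\begin{enumerate}
\item[(a)] For the rescaled linear stepsize
$\lambda_k=\frac1{1+(1-\gamma)k/\Lg}$,
\[
 T(\epsilon)\le c\,\Lg^2\Big\{\frac{\Cx(\epsilon)^2}{(1-\gamma)\epsilon^2}
 +\frac{\|\theta^*\|_{\mathrm{span}}}{(1-\gamma)^2\epsilon}\Big\}.
\]
If $N\ge c\Lg^2N_0$, then also
$T(\epsilon)\ge\dfrac1c\,\dfrac{\Cx(\epsilon)^2}{(1-\gamma)\epsilon^2}$.
\item[(b)] For the polynomial stepsize $\lambda_k=k^{-\omega}$ with
$\omega\in(0,1)$,
\[
 T(\epsilon)\le\{c\Lg(N+N_0)\}^{1/\omega}+(cH\Lg)^{1/(1-\omega)}.
\]
If $N\ge c\Lg\max\{\Lg N_0,H^{\omega/(1-\omega)}\}$, then also
$T(\epsilon)\ge\{N/(c\Lg)\}^{1/\omega}$.
\end{enumerate}
\end{corollary}

In each case the lower bound applies as soon as the term involving
$\Cx(\epsilon)$ exceeds the other terms by logarithmic factors. Thus the leading
term is correct on each individual MDP. Natural choices of filter give the
following closed forms.

\begin{proposition}[Evaluating the complexity]\label{prop:eval}
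For every finite MDP and every $\epsilon>0$:
\begin{enumerate}
\item[(a)] We have
\[
 \Cx(\epsilon)\le\ninf\sigma+\max_{\pi,x}
 \frac{V^\pi[\sigma](x)}{1+V^\pi[g](x)/\epsilon}
 \le\min\{2H\ninf\sigma,\ 4r_{\max}H^{3/2}\}.
\]
\item[(b)] For an optimal policy $\pi$, let $(\Pi\theta)(x)=\theta(x,\pi(x))$, let
$\Sigma$ solve the Lyapunov equation
\[
 (I-\gamma P\Pi)\Sigma+\Sigma(I-\gamma P\Pi)^\top=\operatorname{diag}(\sigma^2),
\]
and put $f^\pi=\max_z\sqrt{\Sigma_{zz}}$. Then $\Cx(\epsilon)\ge f^\pi$. If all
actions not selected by $\pi$ have gap at least $g_{\min}>0$, then also
$\Cx(\epsilon)\le(1+2\epsilon/g_{\min})f^\pi$.
\end{enumerate}
\end{proposition}

With one action per state, part~(b) gives $\Cx(\epsilon)=f^\pi$ exactly. This
covers the example on which~\cite{Wai19} reports its bound to be loose: a root
that moves with equal probability to one of two absorbing states with rewards
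$\pm1$. There $\Cx(\epsilon)=\gamma H/\sqrt2$. For $\gamma\ge1/2$ and small
$\epsilon\Lg^2$, the complexity is $H^3/\epsilon^2$ up to logarithms, in place of
the bound $H^5/\epsilon^2$.

\subsection{Comparison to past work}\label{sec:past}

\subsubsection{Worst-case guarantees}

Early finite-time bounds are due to Even-Dar and Mansour~\cite{EM03}. Apart from
logarithms and the initialization term, the bounds of Wainwright~\cite{Wai19} are
the upper bounds of Corollary~\ref{cor:Q} with $H\ninf\sigma$ in place of
$\Cx(\epsilon)$. Their worst case is $H^5/\epsilon^2$, a rate also obtained by
Chen et al.~\cite{Chen20}. Li et al.~\cite{Li24} proved the sharp worst-case rate
$H^4/\epsilon^2$ for $r_{\max}=1$ and $\epsilon\le1$. Their linear stepsizes, like
ours, contain a logarithmic factor. Proposition~\ref{prop:eval}(a) recovers this
rate for all $\epsilon\le B$.

Peng~\cite{Peng26} analyzes asynchronous $Q$-learning through deterministic
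Bellman envelopes with a bonus governed by $\sigma$. These are close relatives of
$U_K$ for the zero filter. Comparison with the linear recursion of an optimal
policy, as in Lee~\cite{Lee26} and Wang~\cite{Wang26}, corresponds to the filter
behind Proposition~\ref{prop:eval}(b).

\subsubsection{Instance-dependent guarantees}

Khamaru et al.~\cite{KXWJ21} prove local minimax lower bounds, which apply to all
estimators, and match them by variance-reduced $Q$-learning under a uniqueness or
Lipschitz condition. Li et al.~\cite{LiPR23} obtain related guarantees for
averaged $Q$-learning. Those results describe statistical difficulty, which the
last iterate of ordinary $Q$-learning need not attain.

For that iterate, the exact descriptions known to us are asymptotic. The Lyapunov
equation is classical~\cite{KY03}. Zhang et al.~\cite{ZHCX24} show that
nonsmoothness creates a stationary bias of order $\sqrt\lambda$ as
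$\lambda\to0$, whose coefficient is the mean of a limit law. Wang~\cite{Wang26}
identifies the limit of the transient caused by maximization when the optimal
policy is unique. To our knowledge, Corollary~\ref{cor:Q} is the first
non-asymptotic result whose upper and lower bounds match on every MDP, including
those with ties or near ties.

\subsubsection{Techniques}

The induction in Proposition~\ref{prop:comp} comes from~\cite{Wai19}.
Restricting a random solution to be linear in the noise is the idea of linear
decision rules in stochastic programming~\cite{KWG11}. Bounding the linear part
of a nonnegative function by its mean is the level-one inequality of Talagrand
and Chang~\cite{Tal96,IMR12}; Lemma~\ref{lem:level} is a martingale variant. Our
uses of squared values to sum variances follow the total variance argument of
Azar et al.~\cite{AMK13}.

\subsection{A family with delayed noise}\label{sec:example}

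Fix $\gamma\in[1/2,1)$, an integer $m\in[1,H]$ and a gap $\Gamma\in[0,1]$. The MDP
has a decision state $o$ with two actions, and an absorbing state with reward
zero. Action $a\in\{1,2\}$ starts a deterministic corridor of $m$ state-action
pairs $z_{a,1},\dots,z_{a,m}$. Here $z_{a,1}=(o,a)$, and the later states have one
action each. From $z_{a,m}$ the process returns to $o$ with probability $\gamma$
and is otherwise absorbed. All corridor rewards equal $1$, except that
$r(z_{2,1})=1-\Gamma$. The case $m=1$, $\Gamma=0$ is a variant of the hard
instances in~\cite{AMK13,Wai19,Li24}.

\begin{proposition}\label{prop:example}
In this family $\ninf\sigma^2\asymp H$ and $B\asymp H$. Moreover,
\begin{align*}
 \Cx(\epsilon)^2&\asymp H+H^3m^{-5/2}&&\text{if }\Gamma=0,\\
 \Cx(\epsilon)^2&\asymp H^2+H\min\{H,\epsilon/\Gamma\}^2&&\text{if }m=1.
\end{align*}
\end{proposition}

The proof is in Appendix~\ref{app:example}. The bounds of~\cite{Wai19,Li24} are of
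order $H^4/\epsilon^2$ throughout the family. Corollary~\ref{cor:Q}(a) gives the
true order, up to logarithms, in the following two regimes.

\emph{Delay.} If $\Gamma=0$ and $\epsilon H\Lg^2$ is below a small constant, then
$T(\epsilon)$ is of order $(H^2+H^4m^{-5/2})/\epsilon^2$. For instance,
$m\asymp\sqrt H$ gives $H^{11/4}/\epsilon^2$.

\emph{A plateau.} If $m=1$ and $\sqrt H\,\Gamma\Lg^2$ is below a small constant,
then $T(\epsilon)$ is of order $H^2/\Gamma^2$ for all
$\epsilon\in[\sqrt H\,\Gamma,H\Gamma]$. In this range, improving the accuracy by a
factor of $\sqrt H$ costs only logarithmic factors.

\section{Discussion}\label{sec:disc}

We have shown that a sandwich with a linear center and a deterministic width
captures the error of convex piecewise-affine stochastic approximation on every
instance. The analysis of $Q$-learning on a given MDP thereby reduces to the
convex program~\eqref{eq:cost}.

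Several questions remain. Theorem~\ref{thm:main} needs more structure than the
pathwise theorem of~\cite{Wai19}; for general cones and nonconvex operators we
have only Proposition~\ref{prop:comp}. The two halves of the theorem differ by a
factor of order $L^2$ in the stepsize, and we give no lower bound when the term
$N_0$ dominates. Finally, the upper bound in Corollary~\ref{cor:Q}(a) uses the
logarithm in the stepsize to erase earlier errors. Without it,
Corollary~\ref{cor:crit}(b) still applies, but early bias may decay only as $1/k$
(see~\cite{Wang26}), and we do not claim a matching upper bound.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminaries}

Relabel the epoch as $\{0,\dots,n\}$. For small $c_0$, condition~\eqref{eq:small}
gives $\lambda\le\lambda H\le1/2$. Hence $2\le n\le2H/\lambda\le\lambda^{-2}$,
$L\ge1$ and $e^{-L}\le\lambda$.

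Run a second copy of the algorithm with the same operators, started from
$\theta^*$ at time $0$. By contraction, the two copies are within $b_k$ of each
other. In part~(b), the second copy therefore has expected error at most
$2\epsilon$. So we may assume that $\Delta_0=0$, provided that we weaken the
hypothesis of~(b) to $\E\ninf{\Delta_k}\le2\epsilon$. By~\eqref{eq:crude}, we then
have $\ninf{\Delta_k}\le HB$.

Let $\cF_k$ be generated by the operators before time $k$. Put
$v_k=\cM(A\Delta_k-g)$, so that $\ninf{v_k}\le\ninf{\Delta_k}$. The error recursion
becomes
\begin{equation}\label{eq:split}
 \Delta_{k+1}=a_k+\lambda_kE_k,\qquad
 a_k=(1-\lambda_k)\Delta_k+\lambda_k\gamma Pv_k,\qquad E_k=W_k+\xi_k,
\end{equation}
where $\xi_k=\gamma(\widehat P_k-P)v_k$. Given $\cF_k$, the coordinates of $E_k$ are
independent and centered. For fixed $v$, Jensen's inequality shows that the
coordinates of $\gamma\widehat P_kv$ have variances at most
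\[
 s(v):=\gamma^2\{Pv^2-(Pv)^2\}.
\]

Set $h_k=-\log(1-\lambda_k)\in[\lambda_k,2\lambda_k]$. For $\ell<k$, set
$t_{k\ell}=\sum_{i=\ell+1}^{k-1}h_i$ and $I_{k\ell}=[t_{k\ell},t_{k\ell}+h_k)$. For
fixed $\ell$ these intervals are consecutive. For fixed $k$ they are disjoint,
because $h_\ell\ge h_k$. For an array $c=(c_{\ell j})$ indexed by time and
coordinate, write
\[
 \arr{c}^2=\sum_{\ell,j}\lambda_\ell^2\sigma_j^2c_{\ell j}^2 .
\]

We use Freedman's inequality~\cite{Fre75} in the following form. If a centered
martingale has increments bounded by $b$ in absolute value and predictable
variation at most $v$, then its final value exceeds $\sqrt{2vt}+bt$ in absolute
value with probability at most $2e^{-t}$. In applying it, we reveal the independent
rows of each operator one at a time.

\subsection{Proof of part (a)}

\paragraph{Step 1: Discretizing the filter.}
Abbreviate $f=f_K$ and $d=d_K$. The function $p_k(t)=e^{t-h_k}/\lambda_k$ is a
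probability density on $[0,h_k]$, bounded by $4/\lambda$. Put
\[
 F_{k\ell}=F(t_{k\ell}),\qquad
 K_{k\ell}=\int_0^{h_k}p_k(t)K(t_{k\ell}+t)\,dt .
\]
Solving~\eqref{eq:ode} on $I_{k\ell}$ gives
\begin{equation}\label{eq:kernel}
 F_{\ell+1,\ell}=I,\qquad
 F_{k+1,\ell}=(1-\lambda_k)F_{k\ell}+\lambda_k\gamma PK_{k\ell}.
\end{equation}
Hence $Z_k=\sum_{\ell<k}\lambda_\ell F_{k\ell}W_\ell$ and
$Y_k:=\sum_{\ell<k}\lambda_\ell K_{k\ell}W_\ell$ satisfy
\begin{equation}\label{eq:Zrec}
 Z_{k+1}=(1-\lambda_k)Z_k+\lambda_k(W_k+\gamma PY_k).
\end{equation}

Fix $k$. By Jensen's inequality and disjointness, the array $c$ of $p_k$-averages
of a row-valued function $a$ over the intervals $I_{k\ell}$ has
$\arr c\le2\sqrt\lambda\nsig a$. For a row $F_i$, the Cauchy--Schwarz inequality
shows that replacing these averages by the values at the left endpoints changes
the array by at most $\lambda\sqrt{h_k}\nsig{\dot F_i}\le3\lambda^{3/2}f$. Here we
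used $\nsig{\dot F_i}\le2f$. So the coefficient array of $Z_k(i)$ has
$\arr c\le4\sqrt\lambda f$, and that of $(AZ_k-JY_k)(z)$ has
$\arr c\le3\sqrt\lambda(d(z)+\lambda f)$. All coefficients lie in $[-1,1]$.

Apply Freedman's inequality and a union bound, and note that $\beta f\le B$. For a
large enough $c_1$, with probability at least $1-\delta/4$, all $k\le n$ satisfy
\begin{equation}\label{eq:lin}
 \ninf{Z_k}\le\tfrac12\beta f+C\lambda BL,\qquad
 |AZ_k-JY_k|\preceq\tfrac12\beta d+C\lambda BL\,\e .
\end{equation}

Let $\tau$ be the first $k$ with $\ninf{\Delta_k}>\epsilon$, and put
$W_k'=(a_k/\epsilon)W_k\ind\{k<\tau\}$. This multiplies each coordinate of $W_k$ by
a predictable number in $[-1,1]$. The same argument therefore
gives~\eqref{eq:lin}, with probability at least $1-\delta/4$, for the sequences
$Z'_k,Y'_k$ built from $W'$.

\paragraph{Step 2: A convex change of variables.}
This step creates a negative drift that offsets the multiplicative noise $\xi_k$.
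Let $\eta=1/(4B)$ and $\phi(y)=y+\eta y^2$. Then $\phi$ is convex, $\phi(0)=0$,
$\phi(y)\ge y$, and $\phi'\ge1/2$ on $[-B,B]$. Fix a sign $\sg\in\{-1,1\}$, set
$\Phi_k=\phi(\sg\Delta_k)$, and let $k<\tau$.

Since each $x$ has a pair with zero gap, we have
$\sg v_k\preceq\cM(\sg A\Delta_k-g)$ for both signs. If $z$ attains this maximum at
$x$ and $y=(\sg A\Delta_k)(z)$, then $\sg v_k(x)$, $y-g(z)$ and $y$ all lie in
$[-B,B]$. Thus $\phi(\sg v_k(x))\le\phi(y)-g(z)/2$. Jensen's inequality for the rows
of $A$ now gives
\[
 \phi(\sg v_k)\preceq\cM(A\Phi_k-g/2).
\]
By convexity, we also have
$\phi(\sg a_k)\preceq(1-\lambda_k)\Phi_k+\lambda_k\{\gamma P\phi(\sg v_k)-\eta s(v_k)\}$.
Finally, \eqref{eq:split} gives the identity
$\Phi_{k+1}=\phi(\sg a_k)+\lambda_k(\sg+2\eta a_k)E_k+\eta\lambda_k^2E_k^2$.
Together these yield
\begin{equation}\label{eq:sub}
 \Phi_{k+1}\preceq(1-\lambda_k)\Phi_k+\lambda_k\Big\{\gamma P\cM(A\Phi_k-g/2)
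 +\sg W_k+\frac{\epsilon}{2B}W_k'+\zeta_k\Big\},
\end{equation}
where
$\zeta_k=\{(\sg+2\eta a_k)\xi_k-\eta s(v_k)+\eta\lambda_kE_k^2\}\ind\{k<\tau\}$.

Define $R_0=0$ and $R_{k+1}=(1-\lambda_k)R_k+\lambda_k\zeta_k$. For fixed $k$ we have
$R_k=\sum_{\ell<k}\alpha_\ell\zeta_\ell$, with deterministic weights
$\alpha_\ell\in[0,\lambda]$ that sum to at most one. The terms
$\eta\lambda_\ell E_\ell^2$ contribute at most $9\lambda B/4$. For $\ell<\tau$, the
$j$th coordinate $y$ of $(\sg+2\eta a_\ell)\xi_\ell$ is conditionally centered. It is
bounded by $3B$ and has conditional variance at most $\frac94s(v_\ell)(j)$. Take
$t=1/(9\lambda B)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
 \E[e^{t\alpha_\ell y}\mid\cF_\ell]
 \le\exp\{\tfrac94t^2\alpha_\ell^2s(v_\ell)(j)\}
 \le\exp\{t\alpha_\ell\,\eta\,s(v_\ell)(j)\}.
\]
So the remaining part of $tR_k(j)$ has exponential moment at most one. By Markov's
inequality and a union bound, with probability at least $1-\delta/2$ we have
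$R_k\preceq C\lambda BL\,\e$ for all $k\le n$ and both signs.

\paragraph{Step 3: Comparison.}
Work on the intersection of the three events above. Put
$Z^\sg_k=\sg Z_k+\frac\epsilon{2B}Z_k'+R_k$ and
$Y_k^\sg=\sg Y_k+\frac\epsilon{2B}Y'_k$. Then
$AZ^\sg_k\preceq JY_k^\sg+\beta d+\kappa\e$ with $\kappa=C\lambda BL$.

Let $w=\max_\pi V^\pi[\beta d-g/2]$. It solves the Bellman equation
$w=\cM(\beta d-g/2+\gamma APw)$, and $U_K=\gamma Pw$. A policy with zero gaps shows
that $w\succeq0$. The definition~\eqref{eq:cost} and the assumption
$\beta\Cx_K(\epsilon)\le\epsilon/4$ show that $w\preceq\beta\Cx_K(\epsilon)\e$. We
claim that
\begin{equation}\label{eq:ind}
 \Phi_k\preceq Z_k^\sg+\gamma P(w+H\kappa\e)\qquad\text{for }k\le\min\{\tau,n\}.
\end{equation}
The proof is the induction of Proposition~\ref{prop:comp}, with feedback
$\gamma PY_k^\sg$. The claim holds at $k=0$. If it holds at some $k<\min\{\tau,n\}$,
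then
\[
 \cM(A\Phi_k-g/2)\preceq Y_k^\sg+\cM(\beta d-g/2+\gamma APw)+(1+\gamma H)\kappa\e
 =Y_k^\sg+w+H\kappa\e .
\]
Inserting this into~\eqref{eq:sub} and using~\eqref{eq:Zrec} gives the claim at
$k+1$.

As $\sg\Delta_k\preceq\Phi_k$, the bound~\eqref{eq:ind} implies
$\sg(\Delta_k-Z_k)\preceq U_K+\rho\e$ for a large enough $c_2$. Moreover, for small
$c_0$,
\[
 \ninf{Z_k}+\ninf{U_K}+\rho\le\tfrac52\beta\Cx_K(\epsilon)+C\lambda HBL\le\epsilon .
\]
Thus $\ninf{\Delta_k}\le\epsilon$ for all $k\le\min\{\tau,n\}$. This forces $\tau>n$,
and proves part~(a).\qed

\subsection{Proof of part (b)}

Let $\mu_k=\E\Delta_k$ and $\nu_k=\E v_k$; both have norm at most $2\epsilon$. Define
the \emph{slack}
\[
 S_k=Jv_k-A\Delta_k+g\succeq0 .
\]
Let $\Lambda=\sum_{k<n}\lambda_k\ge H/4$. A bar denotes an average over $0\le k<n$
with weights $\lambda_k/\Lambda$, each of which is at least $1/(4n)$. In particular,
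$\bar S$ and $\bar s$ are the averages of $\E S_k$ and of $s(\nu_k)$.

\paragraph{Step 1: Two telescoping bounds.}
We claim that every policy satisfies
\begin{equation}\label{eq:two}
 V^\pi[\bar S]\preceq V^\pi[g]+10\epsilon\e,\qquad
 V^\pi[A\bar s]\preceq4\epsilon\,V^\pi[\bar S+g].
\end{equation}
Summing the recursion $\mu_{k+1}=(1-\lambda_k)\mu_k+\lambda_k\gamma P\nu_k$ gives
$\bar\mu=\gamma P\bar\nu-\mu_n/\Lambda$. Therefore
$\bar S=g+(J-\gamma AP)\bar\nu+A\mu_n/\Lambda$, and the first bound follows
from~\eqref{eq:tele}.

By convexity,
$\mu_{k+1}^2\preceq(1-\lambda_k)\mu_k^2+\lambda_k\{\gamma P\nu_k^2-s(\nu_k)\}$.
Summing and using $\mu_0=0$ gives
$\bar s\preceq\gamma P\overline{\nu^2}-\overline{\mu^2}$. Since
$J\nu_k-A\mu_k=\E S_k-g$, we also have
\[
 A\mu_k^2\succeq(A\mu_k)^2\succeq J\nu_k^2-4\epsilon(\E S_k+g).
\]
Hence $A\bar s\preceq-(J-\gamma AP)\overline{\nu^2}+4\epsilon(\bar S+g)$. The second
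bound follows from~\eqref{eq:tele}.

\paragraph{Step 2: The iterates stay bounded.}
Now let $\tau$ be the first $k$ with $\ninf{\Delta_k}>4B$. For $\ell<\tau$ we have
$\ninf{E_\ell}\le9B$. Fix $k\le n$, and consider the martingale
$\E[\ninf{\Delta_k}\mid\cF_\ell]$, $\ell\le k$, stopped at $\tau$. Before stopping,
its value is a $1$-Lipschitz function of $\Delta_\ell$, since every update is
nonexpansive. By~\eqref{eq:split}, its increments are at most $18\lambda B$ in
absolute value. It starts at a value of at most $2B$, and ends above $4B$ on the
event $\{\tau=k\}$. Azuma's inequality and $n\lambda\le2H$ give
$\Prob(\tau=k)\le\exp\{-1/(324\lambda H)\}$. Since $\lambda H\le c_0/L$, a small
$c_0$ ensures that
\begin{equation}\label{eq:tau}
 \Prob(\tau\le n)\le\lambda^4 .
\end{equation}

\paragraph{Step 3: Regressing the algorithm on its noise.}
For each coordinate $j$, let
\[
 G_j=\{0\le\ell<n/2:\ s(\nu_\ell)(j)<\sigma_j^2/4\}.
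\]
Let $\widehat\sigma_{\ell j}$ be the conditional standard deviation of $E_\ell(j)$
given $\cF_\ell$. It is a convex function of $v_\ell$, being the $L^2$-norm of an
affine function of $v_\ell$. For $\ell\in G_j$, Jensen's inequality and the triangle
inequality give
$\E\widehat\sigma_{\ell j}\ge\sigma_j-\sqrt{s(\nu_\ell)(j)}\ge\sigma_j/2>0$. Therefore
\[
 \psi_{\ell j}:=\E\big[\widehat\sigma_{\ell j}
 \ind\{\widehat\sigma_{\ell j}\ge\sigma_j/4\}\big]\ge\sigma_j/4 .
\]
For $\ell\in G_j$, define the test variable
\[
 \chi_{\ell j}=\frac{E_\ell(j)}{\lambda_\ell\,\psi_{\ell j}\,\widehat\sigma_{\ell j}}
 \quad\text{if }\widehat\sigma_{\ell j}\ge\sigma_j/4,\qquad
 \chi_{\ell j}=0\quad\text{otherwise.}
\]
Set $\chi_{\ell j}=0$ for $\ell\notin G_j$. For $k>\ell$, we now let $F_{k\ell}$ and
$K_{k\ell}$ denote the matrices whose $j$th columns are
\[
 F_{k\ell}(\cdot,j)=\E[\Delta_k\chi_{\ell j}],\qquad
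 K_{k\ell}(\cdot,j)=\E[v_k\chi_{\ell j}].
\]
For $\ell\in G_j$, these columns satisfy~\eqref{eq:kernel}. The initial condition
follows from conditional independence and $\E[\lambda_\ell E_\ell(j)\chi_{\ell j}]=1$.
The recursion follows from~\eqref{eq:split}, because $\chi_{\ell j}$ is
$\cF_k$-measurable.

All entries of these matrices lie in $[0,1]$. To see this, condition on $\cF_\ell$,
on the other rows at time $\ell$, and on all later operators. Any coordinate of
$\Delta_k$ or $v_k$ is then a nondecreasing $1$-Lipschitz function of
$\lambda_\ell E_\ell(j)$. Its covariance with $E_\ell(j)$ thus lies in
$[0,\lambda_\ell\widehat\sigma_{\ell j}^2]$, as one sees by writing the covariance
with an independent copy. Multiplying by the predictable factor in $\chi_{\ell j}$
and taking expectations proves the assertion.

\begin{lemma}[Level-one bound]\label{lem:level}
Let $k\le n$, and let $S$ be a random variable that lies within $2HB$ of a constant.
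Suppose that $c_{\ell j}=\E[S\chi_{\ell j}]\in[-1,1]$ for all $\ell<k$ and all $j$.
Then this array satisfies $\arr c\lesssim\sqrt L\,(\E|S|+\lambda B)$.
\end{lemma}

\begin{proof}
Let $X=\sum_{\ell<k}\sum_j\lambda_\ell^2\sigma_j^2c_{\ell j}\chi_{\ell j}$, so that
$\E[SX]=\arr c^2$. This is a martingale sum with predictable variation at most
$16\arr c^2$. Each increment is bounded by $16\lambda|E_\ell(j)|$, which is at most
$144\lambda B$ when $\ell<\tau$. Apply Freedman's inequality to the stopped sum, and
use~\eqref{eq:tau}. This gives $\Prob(|X|>y)\le3\lambda^4$ for
$y=C(\arr c\sqrt L+\lambda BL)$. Since $|S|\le\E|S|+4HB$ and
$\E X^2\le16\arr c^2$, the Cauchy--Schwarz inequality yields
\[
 \arr c^2\le y\,\E|S|+(\E|S|+4HB)\cdot4\sqrt3\,\lambda^2\arr c
 \lesssim\arr c\,(\sqrt L\,\E|S|+\lambda B)+\lambda BL\,\E|S| .
\]
Solving this quadratic inequality proves the lemma.
\end{proof}

Apply the lemma to the coordinates of $\Delta_k$, $v_k$ and $S_k$. For the slack, we
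use $\E\chi_{\ell j}=0$ and $S_k\succeq0$. Since $\lambda B\le\epsilon/H$, we obtain
\begin{equation}\label{eq:levelone}
\begin{gathered}
 \arr{F_{k\cdot}(i,\cdot)}+\arr{K_{k\cdot}(x,\cdot)}\lesssim\sqrt L\,\epsilon,\\
 \arr{(AF_{k\cdot}-JK_{k\cdot})(z,\cdot)}\lesssim\sqrt L\,\{\E S_k(z)+\epsilon/H\}.
\end{gathered}
\end{equation}

\paragraph{Step 4: Averaging into one filter.}
We first build the filter on $[0,T)$, where $T=H/16$. For $\ell<n/2$, the intervals
$I_{k\ell}$ with $\ell<k<n$ cover $[0,T)$, since there are at least $n/4$ of them
and each has length at least $\lambda/4$.

For $\ell\in G_j$, let $K^{\ell j}(t)$ equal the column $K_{k\ell}(\cdot,j)$ on
$I_{k\ell}$. Let $F^{\ell j}$ solve the $j$th column of~\eqref{eq:ode} with this
input. By~\eqref{eq:kernel}, on $I_{k\ell}$ we have
\begin{equation}\label{eq:interp}
 F^{\ell j}(t)=\big\{F_{k\ell}+\vartheta\,(\gamma PK_{k\ell}-F_{k\ell})\big\}(\cdot,j),
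 \qquad\vartheta=1-e^{-(t-t_{k\ell})}\in[0,\lambda].
\end{equation}

Call $j$ \emph{good} if $|G_j|\ge n/4$. For good $j$, let the $j$th column of $K$ be
the uniform average of $K^{\ell j}$ over $\ell\in G_j$. By linearity, the $j$th
column of the response $F$ is the corresponding average of the $F^{\ell j}$. Set the
other columns of $K$ to zero, so that those of $F$ are columns of $e^{-t}I$. The
entries of $K$ lie in $[0,1]$.

If $j$ is not good, then $s(\nu_\ell)(j)\ge\sigma_j^2/4$ for at least $n/4$ indices
$\ell$. Hence $\sigma_j^2\le64\bar s(j)\le256\epsilon^2$. Such columns together
contribute at most $16\epsilon$ to $f_K$, and at most $8\sqrt{(A\bar s)(z)}$ to
$d_K(z)$.

For the good columns we use an averaging inequality. Suppose that
$a_j=|G_j|^{-1}\sum_{\ell\in G_j}a^{\ell j}$ on $[0,T)$ for good $j$, that $a$
vanishes otherwise, and that $|a^{\ell j}|\le c^k_{\ell j}$ on $I_{k\ell}$. Then
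\begin{equation}\label{eq:avg}
 \sqrt\lambda\,\nsig a\lesssim\frac1n\sum_{k<n}\arr{c^k}.
\end{equation}
Indeed, $|a_j|\le\frac4n\sum_k\sum_\ell c^k_{\ell j}\ind_{I_{k\ell}}$. For fixed $k$
the intervals are disjoint, so the inner sum, viewed as a row-valued function, has
squared norm $h_k\sum_{\ell,j}\sigma_j^2(c^k_{\ell j})^2\le32\arr{c^k}^2/\lambda$.
The triangle inequality over $k$ gives~\eqref{eq:avg}.

Apply~\eqref{eq:avg} to the rows of $K$, of $F$ and of $AF-JK$.
By~\eqref{eq:interp}, we may take $c^k$ to be the corresponding rows of
\[
 K_{k\ell},\qquad F_{k\ell}+PK_{k\ell},\qquad
 |AF_{k\ell}-JK_{k\ell}|+\lambda A(F_{k\ell}+PK_{k\ell}).
\]
Use~\eqref{eq:levelone}, together with $\lambda\le1/H$ and
$\sqrt{\lambda y}\le y/\epsilon+\lambda\epsilon$ for $y\ge0$. With all norms
computed on $[0,T)$, we find
\begin{equation}\label{eq:final}
 \sqrt\lambda\,f_K\le C\sqrt L\,\epsilon,\qquad
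 \sqrt\lambda\,d_K\preceq C\sqrt L\,\Big\{\bar S+\frac{A\bar s}{\epsilon}
 +\frac\epsilon H\e\Big\}.
\end{equation}

\paragraph{Step 5: Tapering.}
It remains to pass from $[0,T)$ to $[0,\infty)$.

\begin{lemma}\label{lem:taper}
Let $K:[0,T)\to[0,1]^{\cX\times D}$ have fluctuation $f$ and mismatch $d$, both
computed on $[0,T)$. Then the filter $\widetilde K(t)=(1-t/T)_+K(t)$ satisfies
$f_{\widetilde K}\le(1+1/T)f$ and $d_{\widetilde K}\preceq d+(f/T)\e$.
\end{lemma}

\begin{proof}
Its response is $(1-t/T)_+F+R$, where $R(0)=0$ and $\dot R=-R+F\ind_{[0,T)}/T$.
Convolution with $e^{-t}$ does not increase $L^2$-norms, so every row of $R$ has
norm at most $f/T$.
\end{proof}

Since $T=H/16$, the tapered filter satisfies~\eqref{eq:final} on $[0,\infty)$ with a
larger constant. By~\eqref{eq:two} and~\eqref{eq:tele}, every policy then has
\[
 \sqrt\lambda\,V^\pi[d_{\widetilde K}]\preceq C\sqrt L\,(\epsilon\e+V^\pi[g]).
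\]
Hence $\sqrt\lambda\,\Cx_{\widetilde K}(\epsilon)\le C\sqrt L\,\epsilon$, which proves
part~(b).\qed

\section{Proof of Lemma~\ref{lem:socp}}\label{app:finite}

By Lemma~\ref{lem:taper} with $T=H$, we may restrict to filters supported on
$[0,H]$ at the price of a factor $3$. Given such a filter $K$, let $\mathcal Q$
denote averaging over the cells of a grid of mesh $h=1/H$. Put $K'=\mathcal QK$,
with response $F'$.

The function $G(t)=\int_0^t(K'-K)$ vanishes at grid points, so its rows have norm at
most $hf_K$. Integration by parts gives $F'-F=\gamma P(G-e^{-t}*G)$, whose rows have
norm at most $2hf_K$. Also $\nsig{F_i-\mathcal QF_i}\le h\nsig{\dot F_i}\le2hf_K$.
Since
\[
 AF'-JK'=\mathcal Q(AF-JK)+A(F-\mathcal QF)+A(F'-F),
\]
we get $d_{K'}\preceq d_K+4hf_K\e$ and $f_{K'}\le3f_K$. Thus
$\Cx_{K'}(\epsilon)\le7\Cx_K(\epsilon)$.

A filter of this last type has $O(|\cX|DH^2)$ parameters, and each norm defining
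$f_K$ or $d_K$ is a Euclidean norm of an affine function of them. The least $w$
with $Jw\succeq b+\gamma APw$ is $\max_\pi V^\pi[b]$. So the least cost among these
filters is the minimum of $f+y$ subject to
\[
 f\ge f_K,\qquad w\preceq y\e,\qquad Jw\succeq d_K-(y/\epsilon)g+\gamma APw .
\]
This is a second-order cone program in $(K,f,y,w)$.\qed

\section{Proofs for $Q$-learning}\label{app:Q}

\subsection{Proof of Corollary~\ref{cor:Q}}

In part~(a) we have $\lambda_k=H\Lg/(H\Lg+k)$ and
$\lceil H/\lambda_k\rceil\le2(H\Lg+k)$, so every index begins an epoch. Take
$k_1=\lceil c_3H\Lg^2(N+N_0)\rceil\ge H\Lg$. Then
$\sum_{i=k_1}^{5k_1-1}\lambda_i\ge H\Lg\log3$, and Corollary~\ref{cor:crit}(a) gives
$T(\epsilon)\le5k_1$. For the lower bound, take $k_1=\lceil HN/(2c_3)\rceil$. Then
$1/\lambda_{k_1}$ lies between $N/(2c_3\Lg)$ and $2+N/(2c_3\Lg)$. If
$N\ge4c_3^2\Lg^2N_0$, Corollary~\ref{cor:crit}(b) gives $T(\epsilon)>k_1$.

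In part~(b), every $k\ge H^{1/(1-\omega)}$ has $\lceil Hk^\omega\rceil\le k$, and so
begins an epoch. Let $k_1$ be the least integer that is at least both
$\{c_3\Lg(N+N_0)\}^{1/\omega}$ and $(2H\Lg)^{1/(1-\omega)}$. Then
$\sum_{i=k_1}^{2k_1-1}\lambda_i\ge k_1^{1-\omega}/2\ge H\Lg$, so that
$T(\epsilon)\le2k_1$. For the lower bound, take $y=\{N/(c_3\Lg)\}^{1/\omega}$ and
$k_1=\lfloor y\rfloor$. If $c\ge2c_3^2$, the hypothesis gives
$k_1\ge y/2\ge H^{1/(1-\omega)}$ and $k_1^\omega\ge c_3\Lg N_0$.
Corollary~\ref{cor:crit}(b) then gives $T(\epsilon)\ge k_1+1>y$.\qed

\subsection{Proof of Proposition~\ref{prop:eval}}

For part~(a), the zero filter has $f_K\le\ninf\sigma$ and $d_K\preceq\sigma$. This
gives the first inequality, and the bound $2H\ninf\sigma$ follows
from~\eqref{eq:tele}. Next, $\sigma^2=s(v^*)$, $\ninf{v^*}\le Hr_{\max}$ and
$Jv^*-\gamma Pv^*=g+r$. Hence
\[
 \sigma^2\preceq\gamma P(v^*)^2-(\gamma Pv^*)^2
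 \preceq-(J-\gamma P)(v^*)^2+2Hr_{\max}(g+r_{\max}\e).
\]
Since $V^\pi[g]\preceq2Hr_{\max}\e$, we get
$V^\pi[\sigma^2]\preceq6H^2r_{\max}^2\e$. By the Cauchy--Schwarz inequality,
$V^\pi[\sigma]\preceq\sqrt6\,r_{\max}H^{3/2}\e$. Adding $\ninf\sigma\le Hr_{\max}$
completes the proof of~(a).

For part~(b), put $F^\pi(t)=e^{-t(I-\gamma P\Pi)}$. This matrix is nonnegative, with
row sums $e^{-t/H}$. We have
$\Sigma=\int_0^\infty F^\pi\operatorname{diag}(\sigma^2)(F^\pi)^\top dt$, so that
$f^\pi=\max_z\nsig{F^\pi_z}$. For any filter, \eqref{eq:ode} gives the convolution
identity $F-F^\pi=F^\pi*\gamma P(K-\Pi F)$. By Minkowski's inequality, the vector of
row norms of $F-F^\pi$ is at most
\[
 (I-\gamma P\Pi)^{-1}\gamma P\Pi d_K=\gamma PV^\pi[d_K].
\]
As $V^\pi[g]=0$, it follows that $f^\pi\le\Cx_K(\epsilon)$.

Conversely, the filter $K=\Pi F^\pi$ has response $F^\pi$ and fluctuation $f^\pi$.
Its mismatch vanishes on the pairs selected by $\pi$ and is at most $2f^\pi$
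elsewhere. Thus $d_K\preceq2f^\pi g/g_{\min}$, and substitution
into~\eqref{eq:cost} gives the upper bound.\qed

\section{Details of the delayed-noise example}\label{app:example}

We have $\gamma^m\ge\gamma^H\ge1/4$. The discounted number of visits to $o$,
starting from $o$, is $M=1/(1-\gamma^{m+1})\asymp H/m$. Also
$v^*(o)=H(1-\gamma^m)M\in[H/2,H]$, so that $B\asymp H$. The only noisy coordinates
are $z_{1,m}$ and $z_{2,m}$, with common variance
$\sigma_0^2=\gamma^3(1-\gamma)v^*(o)^2\asymp H$. The gap is $\Gamma$ at $z_{2,1}$
and zero elsewhere.

Let $\varphi_i(t)=e^{-t}t^i/i!$. Then
$\|\varphi_i\|_{L^2}^2=\binom{2i}{i}2^{-2i-1}\asymp(i+1)^{-1/2}$. Put
\[
 \kappa=\sqrt2\,\sigma_0\gamma^{m-1}\|\varphi_{m-1}\|_{L^2}\asymp\sqrt H\,m^{-1/4}.
\]

\paragraph{Lower bound.}
For any filter, let $y_i$ be the restriction of $F_{z_{1,i}}-F_{z_{2,i}}$ to the two
noisy columns. The last pairs of the two corridors have the same transition law, so
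$y_m(t)=e^{-t}(1,-1)$. For $i<m$, equation~\eqref{eq:ode} gives
\[
 \nsig{y_i-\gamma\varphi_0*y_{i+1}}\le d_K(z_{1,i+1})+d_K(z_{2,i+1}).
\]
The first pairs share the state $o$, so $\nsig{y_1}\le d_K(z_{1,1})+d_K(z_{2,1})$.
Iterating these bounds, with $\varphi_0*\varphi_i=\varphi_{i+1}$, shows that
$\sum_{a,i}d_K(z_{a,i})\ge\kappa$. One corridor carries at least half of this sum.
The policy that selects it has $V^\pi[d_K](o)\ge M\kappa/8$ and
$V^\pi[g](o)\le M\Gamma$. Let $\pi^*$ select the first corridor. Together with
Proposition~\ref{prop:eval}(b), we obtain
\begin{equation}\label{eq:exlower}
 \Cx(\epsilon)\gtrsim f^{\pi^*}+\kappa\min\{M,\epsilon/\Gamma\}.
\end{equation}
Moreover $f^{\pi^*}\ge\sigma_0/\sqrt2$, since $F^{\pi^*}(t)\ge e^{-t}I$ entrywise.

\paragraph{Upper bound for $\Gamma=0$.}
Let $K_x=0$ at $o$ and at the absorbing state. At every other state, let $K_x$ equal
the row of $F$ indexed by its unique pair. This defines $K$ backward along each
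corridor. The row $F_{z_{a,i}}$ then has the single nonzero noisy entry
$\gamma^{m-i}\varphi_{m-i}$. So $f_K\le\sigma_0$, and $d_K$ equals $\kappa/\sqrt2$ at
the two pairs $z_{a,1}$ and zero elsewhere. Hence
$\Cx(\epsilon)\le\sigma_0+M\kappa\asymp\sqrt H+H^{3/2}m^{-5/4}$, which
matches~\eqref{eq:exlower}.

\paragraph{Upper bound for $m=1$.}
The filter $\Pi F^{\pi^*}$ has mismatch $\kappa$ at $z_{2,1}$ and zero elsewhere. Its
cost is thus at most $f^{\pi^*}+\kappa\min\{M,\epsilon/\Gamma\}$, which again
matches~\eqref{eq:exlower}. All entries of $F^{\pi^*}(t)$ are at most $e^{-t/H}$, and
its diagonal entry at $z_{1,1}$ equals $e^{-(1-\gamma^2)t}$. Therefore
$f^{\pi^*}\asymp\sigma_0\sqrt H\asymp H$. This proves
Proposition~\ref{prop:example}.\qed

\end{document}
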